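\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Y}{\mathcal{Y}}

\begin{document}

\title{Additional Euler--Lagrange equations\\ in the delta-nabla calculus of variations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual Euler--Lagrange equations for a function $H$ of $m$ delta and nabla integrals say nothing at a critical point of $H$. We prove a multiplier rule that covers such points, for fixed endpoints and $C^1$ Lagrangians on a compact time scale. If the Hessian of $H$ at the critical point has $q\ge1$ negative eigenvalues, then a weak local minimizer satisfies the Euler--Lagrange equations with $q+1$ linearly independent multipliers, provided that the equation of each nonzero combination of the integrals is nontrivial at more than $6(m-1)$ points. Both numbers are sharp. For the product of a delta and a nabla integral with analytic Lagrangians, not both determined by the same four values of the unknown function, we characterize the minimizers at which both factors vanish. We also correct the pointwise form of the original delta-nabla equations.
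\end{abstract}

\section{Introduction}

Variational problems on a time scale $\T$ have been posed for delta integrals \cite{B:04} and for nabla integrals \cite{NM:T}:
\[
\J_\Delta(y)=\int_a^b L_\Delta\left(t,y^\sigma,y^\Delta\right)\Delta t,
\qquad
\J_\nabla(y)=\int_a^b L_\nabla\left(t,y^\rho,y^\nabla\right)\nabla t .
\]
Malinowska and Torres \cite{MT:10} joined the two theories by studying the product $\J=\J_\Delta\J_\nabla$ in the class $C^1_\diamond$ of functions with continuous delta and nabla derivatives. Their main theorem says that a weak local extremizer $\hat y$ satisfies the Euler--Lagrange equations of $\lambda_1\J_\Delta+\lambda_2\J_\nabla$, where
\begin{equation}\label{eq:old}
(\lambda_1,\lambda_2)=\left(\J_\nabla(\hat y),\J_\Delta(\hat y)\right).
\end{equation}
More general compositions $H(F_1,\dots,F_m)$ of integral functionals, with $H\in C^1$, are treated in \cite{CLP} for $\T=\R$, in \cite{MT:11} for delta integrals, and by Dryl and Torres \cite{DT:13,DT:14} for both kinds of integrals. In these works the multiplier is the gradient of $H$. Where the gradient vanishes, the equations read $0=\mathrm{const}$. For the product, this happens when both factors vanish.

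Nonzero multipliers can be sought by general methods. These include maximum principles on time scales \cite{BT,HZ}, necessary conditions for general preferences \cite{Zhu}, and the separation of approximating cones \cite{Bol,Sus}. The last method has a well-known exception: it gives nothing when the two cones are complementary linear subspaces. Such subspaces arise naturally at a saddle point of $H$.

We show that, for delta and nabla integrals, the exception occurs only if the Euler--Lagrange equation of some nonzero combination of the integrals is an identity outside a finite set. We also find the sharp bound for the size of that set (Theorem~\ref{thm:main}). When there is no such combination, a minimizer that lies over a critical point of index $q\ge1$ has $q+1$ independent multipliers, whereas the second-order test gives $q$ (Corollary~\ref{cor:index}). For the product, under the same proviso, an extremizer at which \eqref{eq:old} vanishes solves the delta equation and the nabla equation \emph{separately} (Corollary~\ref{cor:product}). This cannot be deduced from the derivatives of the functionals at $\hat y$, of whatever order (Example~\ref{ex:flat}). For analytic Lagrangians we obtain a necessary and sufficient condition at such points, unless both factors are functions of the same four values of $y$ (Theorem~\ref{thm:analytic}). To our knowledge these results are new even on an interval.

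We also have to amend the statement in \cite{MT:10}. Its equations may fail at points that are dense on one side and scattered on the other. Lemma~\ref{lem:EL} and Example~\ref{ex:false} determine exactly where they hold.

\section{Our goal}

Let $\T$ be a compact time scale with minimum $a$ and maximum $b$, and suppose that $\T^\circ=\T\setminus\{a,b\}$ is not empty. All intervals below are real intervals. Let $L_1,\dots,L_m:\T\times\R^n\times\R^n\to\R$ be continuous, with continuous partial gradients $\partial_2L_i$ and $\partial_3L_i$. Following \cite{MT:10}, write $[y](t)=(t,y^\sigma(t),y^\Delta(t))$ and $\{y\}(t)=(t,y^\rho(t),y^\nabla(t))$. Fix $0\le l\le m$ and define $F=(F_1,\dots,F_m)$ by
\[
F_i(y)=\int_a^bL_i[y](t)\,\Delta t\quad(i\le l),\qquad
F_i(y)=\int_a^bL_i\{y\}(t)\,\nabla t\quad(i>l).
\]
Let $\Y$ be the set of Lipschitz functions $y:\T\to\R^n$ with prescribed values at $a$ and $b$. Given any function $H:\R^m\to\R\cup\{+\infty\}$, we study the problem
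\begin{equation}\label{eq:P}
H(F(y))\longrightarrow\min,\qquad y\in\Y .
\end{equation}
Let $X$ be the Banach space of Lipschitz functions $\eta:\T\to\R^n$ with $\eta(a)=\eta(b)=0$, normed by the Lipschitz constant $\|\eta\|$. Neighborhoods in $\Y$ refer to this norm. Put $X_\diamond=X\cap C^1_\diamond$.

\begin{definition}\label{def:min}
A function $\hat y\in\Y$ is a weak local minimizer of \eqref{eq:P} if $H(F(\hat y))$ is finite and $H(F(\hat y+\eta))\ge H(F(\hat y))$ for all $\eta\in X_\diamond$ of sufficiently small norm.
\end{definition}

\begin{remark}
The problem of \cite{MT:10} is the case $m=2$, $l=1$, $H(z)=\pm z_1z_2$. Its weak local extremizers satisfy Definition~\ref{def:min}, because the norm used there is bounded on $X_\diamond$ by a multiple of $\|\cdot\|$. The value $+\infty$ allows isoperimetric constraints to be included in $H$.
\end{remark}

For $\hat y\in\Y$ and $\lambda\in\R^m$ set
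\begin{align*}
f_\lambda(t)&=\sum_{i\le l}\lambda_i\left(\partial_3L_i[\hat y](t)-\int_a^t\partial_2L_i[\hat y](\tau)\,\Delta\tau\right),\\
g_\lambda(t)&=\sum_{i>l}\lambda_i\left(\partial_3L_i\{\hat y\}(t)-\int_a^t\partial_2L_i\{\hat y\}(\tau)\,\nabla\tau\right).
\end{align*}
The Euler--Lagrange equations of the combination $\lambda\cdot F$ are
\begin{align}
f_\lambda(\rho(t))+g_\lambda(t)&=c,\label{eq:EL1}\\
f_\lambda(t)+g_\lambda(\sigma(t))&=c,\label{eq:EL2}
\end{align}
where $c\in\R^n$ is a constant. We ask: \emph{for which vectors $\lambda$, and at which points $t$, must a minimizer satisfy these equations?}

\section{Preliminaries on variations and level sets}

A \emph{gap} is a component of $[a,b]\setminus\T$. We extend Lipschitz functions affinely over the gaps, so that $\|\eta\|=\|\eta'\|_{L^\infty}$. For $s\in[a,b]$ put
\[
s_-=\max\{t\in\T:t\le s\},\qquad s_+=\min\{t\in\T:t\ge s\}.
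\]
For $t\in\T$ and integrable $\varphi$ one has $\int_a^t\varphi\,\Delta\tau=\int_a^t\varphi(s_-)\,ds$ \cite{CV} and, by reflection, $\int_a^t\varphi\,\nabla\tau=\int_a^t\varphi(s_+)\,ds$. Hence $F_i(y)$ equals
\begin{equation}\label{eq:rep}
\int_a^bL_i(s_-,y(s_+),y'(s))\,ds\quad\text{or}\quad
\int_a^bL_i(s_+,y(s_-),y'(s))\,ds,
\end{equation}
according as $i\le l$ or $i>l$. The partial gradients are uniformly continuous on compact sets, so $F:\Y\to\R^m$ is of class $C^1$.

We say that $\eta_j\to\eta$ \emph{boundedly} in $X$ if $\sup_j\|\eta_j\|<\infty$ and $\eta_j'\to\eta'$ in $L^1$. In that case \eqref{eq:rep} and dominated convergence give $F(y+\eta_j)\to F(y+\eta)$ and $F'(y)\eta_j\to F'(y)\eta$ for every $y\in\Y$.

\begin{lemma}[Approximation]\label{lem:dense}
For each $\eta\in X$ there are $\eta_j\in X_\diamond$ with $\|\eta_j\|\le2\|\eta\|$ such that $\eta_j\to\eta$ boundedly.
\end{lemma}

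\begin{proof}
Take an increasing sequence of finite subsets of $\T$ containing $a$ and $b$, whose union is dense in $\T$ and contains all endpoints of gaps. The derivatives of the corresponding piecewise affine interpolants of $\eta$ converge to $\eta'$ almost everywhere. Each is a step function $u$ with $|u|\le\|\eta\|$ and with jumps in $\T^\circ$.

Enclose the jumps of $u$ in short disjoint open intervals $O\subset(a,b)$. If $O$ contains an isolated point of $\T$, move the jump to that point. Otherwise $O\cap\T$ is uncountable and carries a nonatomic probability measure. We then use the distribution function of that measure to interpolate between the two values of $u$.

The new function is bounded by $\|\eta\|$ and is as close to $u$ in $L^1$ as we wish. It is constant on gaps and continuous except at finitely many isolated points of $\T$. After subtracting its mean and integrating, we obtain an element of $X_\diamond$. Along the approximating sequence the means tend to zero.
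\end{proof}

We call $\lambda\in\R^m$ a \emph{multiplier} of $\hat y$ if $\lambda\cdot F'(\hat y)\eta=0$ for all $\eta\in X$. The multipliers form a linear space $\Lambda(\hat y)$.

\begin{lemma}[Pointwise form of the equations]\label{lem:EL}
A vector $\lambda$ belongs to $\Lambda(\hat y)$ if and only if, for some constant $c$, equations \eqref{eq:EL1} and \eqref{eq:EL2} hold at Lebesgue almost every $t\in\T$, \eqref{eq:EL1} holds at every left-scattered point, and \eqref{eq:EL2} holds at every right-scattered point. If $\lambda\in\Lambda(\hat y)$ and $\hat y\in C^1_\diamond$, then \eqref{eq:EL1} holds whenever $\sigma(\rho(t))=t$, and \eqref{eq:EL2} holds whenever $\rho(\sigma(t))=t$.
\end{lemma}

\begin{proof}
Differentiate \eqref{eq:rep} and write $\eta(r_\pm)=-\int_{r_\pm}^b\eta'(s)\,ds$. For almost all $(r,s)$, the inequality $r_+<s$ is equivalent to $r<s_-$, and $r_-<s$ is equivalent to $r<s_+$. Fubini's theorem therefore gives
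\begin{equation}\label{eq:first}
\lambda\cdot F'(\hat y)\eta=\int_a^bp_\lambda(s)\cdot\eta'(s)\,ds,
\qquad p_\lambda(s)=f_\lambda(s_-)+g_\lambda(s_+).
\end{equation}
The function $p_\lambda$ is bounded and constant on gaps, so we may take for $\eta'$ the difference between $p_\lambda$ and its mean. Thus $\lambda\in\Lambda(\hat y)$ exactly when $p_\lambda$ is constant almost everywhere. Reading this on $\T$ and on each gap gives the first assertion.

For the second, only the points with $\rho(t)=t=\sigma(t)$ remain. At such a point $\rho$ and $\sigma$ are continuous, and hence so are $f_\lambda$ and $g_\lambda$. Since $s_\pm\to t$ as $s\to t$, the equations follow by passing to the limit.
\end{proof}

We next record the local character of the first variation. For $t\in\T^\circ$ and $0<\varepsilon<\min\{t-a,b-t\}$, let $X(t,\varepsilon)$ consist of those $\zeta\in X$ that vanish on $\T\setminus(t-\varepsilon,t+\varepsilon)$. Put
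\[
N(t,\varepsilon)=\T\cap[(t-\varepsilon)_-,(t+\varepsilon)_+],\qquad
N(t)=\{\rho(t),t,\sigma(t)\}.
\]
As $\varepsilon\downarrow0$, the compact sets $N(t,\varepsilon)$ decrease to $N(t)$.

\begin{lemma}[Locality and gluing]\label{lem:local}
Let $t,t'\in\T^\circ$.
\begin{enumerate}
\item[(i)] If $\zeta\in X(t,\varepsilon)$, then $F'(y)\zeta$ depends on $y$ only through its restriction to $N(t,\varepsilon)$.
\item[(ii)] If $\sigma(t)<t'$, then $t'\notin N(t)$ and $t\notin N(t')$. If $\sigma(\sigma(t))<t'$, then $N(t)\cap N(t')=\emptyset$.
\item[(iii)] For disjoint compact sets $N_1,\dots,N_r\subset\T$ there is $C\ge1$ with the following property. Given $y_0,\dots,y_r\in\Y$, some $y\in\Y$ equals $y_j$ on $N_j$ for $1\le j\le r$ and satisfies $\|y-y_0\|\le C\max_j\|y_j-y_0\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:rep}, $F'(y)\zeta$ is an integral over $[(t-\varepsilon)_-,(t+\varepsilon)_+]$, which gives (i). Under the two hypotheses of (ii), the interval $(t,t')$ contains at least one and at least two points of $\T$, respectively, and the conclusions follow. For (iii), take Lipschitz functions $\chi_j$ equal to $1$ on $N_j$ and to $0$ on the other sets, and put $y=y_0+\sum_j\chi_j(y_j-y_0)$ on $\T$.
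\end{proof}

We use the implicit function theorem in the following standard form.

\begin{lemma}[Implicit function theorem]\label{lem:ift}
Let $A:\Y\to\R^k$ be of class $C^1$, let $Z=A^{-1}(0)$, and let $y_0\in Z$. Suppose that $A'(y_0)\eta_1,\dots,A'(y_0)\eta_k$ form a basis of $\R^k$. Then for each $y$ near $y_0$ there is a point $y^*=y+\sum_js_j\eta_j$ in $Z$, with $y^*\to y_0$ as $y\to y_0$. If a $C^1$ map $B$ is constant on $Z$ near $y_0$, then $B'(y)$ vanishes on $\ker A'(y)$ for all $y\in Z$ near $y_0$.
\end{lemma}

\begin{definition}\label{def:active}
Fix $\hat y\in\Y$. A vector $\lambda\in\R^m$ is \emph{active} at $t\in\T^\circ$ if for every small $\varepsilon>0$ there are $y\in\Y$ and $\zeta\in X(t,\varepsilon)$ with $\|y-\hat y\|<\varepsilon$ and $\lambda\cdot F'(y)\zeta\ne0$. The vectors that are not active at $t$ form a subspace $I_t$. The integrals $F_1,\dots,F_m$ are \emph{independent at $\hat y$} if every $\lambda\ne0$ is active at more than $6(m-1)$ points.
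\end{definition}

Thus $\lambda\in I_t$ means that, near $t$, the Euler--Lagrange equation of $\lambda\cdot F$ is satisfied by every function close to $\hat y$. In other words, $\lambda\cdot F$ behaves there like the integral of a null Lagrangian. The next proposition is the central step of the paper.

\begin{proposition}[Rigidity of level sets]\label{prop:rigid}
Let $0\le k<m$, and let $A:\Y\to\R^k$ be of class $C^1$ with $A(\hat y)=0$ and $A'(\hat y)$ surjective. Suppose that $F$ is constant on $A^{-1}(0)$ near $\hat y$. Then there are a subspace $\Lambda_0\subset\R^m$ of dimension $m-k$ and a set $E\subset\T^\circ$ of at most $6k$ points such that $\Lambda_0\subset I_t$ for all $t\in\T^\circ\setminus E$.
\end{proposition}

\begin{proof}
Suppose not. Then each subspace $M$ of dimension $m-k$ satisfies $M\not\subset I_t$ at more than $6k$ points $t$. For fixed $t$ this is an open condition on $M$. By compactness of the Grassmannian, there is a finite set $T_0\subset\T^\circ$ that contains more than $6k$ such points for every $M$.

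\emph{Step 1: transversal variations with small supports.} A point $\tau\in\T$ belongs to $N(t)$ for at most three points $t$. Choose an open interval $O_\tau\ni\tau$ whose closure misses $N(t)$ for all other $t\in T_0$. By a Lipschitz partition of unity, $X$ is spanned by variations each of which vanishes on some set $\T\setminus O_\tau$. Choose $\eta_1,\dots,\eta_k$ of this kind, associated with points $\tau_1,\dots,\tau_k$, whose images under $A'(\hat y)$ form a basis. Let
\[
T_1=\{t\in T_0:\tau_1,\dots,\tau_k\notin N(t)\}.
\]
At most $3k$ points have been removed, so
\begin{equation}\label{eq:count}
\#\{t\in T_1:M\not\subset I_t\}>3k\qquad\text{whenever }\dim M\ge m-k .
\end{equation}
Fix $\varepsilon$ so small that all $\eta_j$ vanish on $N(t,\varepsilon)$ for $t\in T_1$. By Lemma~\ref{lem:local}(ii), we may also require $N(t,\varepsilon)$ and $N(t',\varepsilon)$ to be disjoint whenever $t,t'\in T_1$ and $\sigma(\sigma(t))<t'$.

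\emph{Step 2: a rank bound in a whole neighborhood.} By Lemma~\ref{lem:ift} there is $\delta>0$ such that every $y$ with $\|y-\hat y\|<\delta$ can be moved along the $\eta_j$ to a point $y^*$ at which $F'$ has rank at most $k$. The functions $y$ and $y^*$ agree on $N(t,\varepsilon)$ for $t\in T_1$. Lemma~\ref{lem:local}(i) gives
\begin{equation}\label{eq:rank}
\dim\operatorname{span}\{F'(y)\zeta:\zeta\in X(t,\varepsilon),\ t\in T_1\}\le k
\qquad\text{if }\|y-\hat y\|<\delta .
\end{equation}

\emph{Step 3: a function that violates the bound.} Let $C$ be a constant as in Lemma~\ref{lem:local}(iii), valid for every disjoint family among the finitely many sets $N(t,\varepsilon)$, $t\in T_1$. For $j=1,\dots,k+1$ we construct $t_j\in T_1$, $y_j\in\Y$ and $\zeta_j\in X(t_j,\varepsilon)$ such that $\|y_j-\hat y\|<\delta/C$ and the vectors $w_j=F'(y_j)\zeta_j$ are linearly independent.

Suppose that $j$ triples have been chosen, where $0\le j\le k$, and put $M_j=\{w_1,\dots,w_j\}^\perp$. Let $t_{j+1}$ be the least point $t$ of
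\[
T_1\setminus\bigcup_{i\le j}\{t_i,\sigma(t_i),\sigma(\sigma(t_i))\}
\]
with $M_j\not\subset I_t$. Such a point exists by \eqref{eq:count}. Some $\lambda\in M_j$ is active at $t_{j+1}$, so we can choose $y_{j+1}$ and $\zeta_{j+1}$ with $\lambda\cdot w_{j+1}\ne0$. Then $w_{j+1}$ is independent of the earlier vectors.

For $j\ge1$ we have $M_j\subset M_{j-1}$, so $t_{j+1}$ was a candidate when $t_j$ was chosen. Hence $t_{j+1}\ge t_j$, and therefore $t_{j+1}>\sigma(\sigma(t_j))$. The sets $N(t_j,\varepsilon)$ are thus disjoint. By gluing, we find $y$ with $\|y-\hat y\|<\delta$ that equals $y_j$ on $N(t_j,\varepsilon)$ for every $j$. Then $F'(y)\zeta_j=w_j$ for $j=1,\dots,k+1$, contrary to \eqref{eq:rank}.
\end{proof}

\section{Main Results}

We describe the directions in which $H$ decreases by means of Boltyanskii's tents \cite{Bol}.

\begin{definition}
A closed convex cone $K\ne\{0\}$ in $\R^m$ is a \emph{descent cone} for $H$ at $\hat z$ if there is a continuous map $\psi$, from a neighborhood of $0$ in $K$ to $\R^m$, such that $\psi(x)=\hat z+x+o(|x|)$ and $H(\psi(x))<H(\hat z)$ for $x\ne0$.
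\end{definition}

\begin{theorem}[The delta-nabla multiplier rule]\label{thm:main}
Let $\hat y$ be a weak local minimizer of \eqref{eq:P}, and put $\hat z=F(\hat y)$.
\begin{enumerate}
\item[(a)] If $H$ is differentiable at $\hat z$, then its gradient $H'(\hat z)$ belongs to $\Lambda(\hat y)$. If $\hat z$ is not a local minimizer of $H$, then $\Lambda(\hat y)\ne\{0\}$.
\item[(b)] Suppose that $F_1,\dots,F_m$ are independent at $\hat y$. Then for every descent cone $K$ at $\hat z$ there is a vector $\lambda$ with
\begin{equation}\label{eq:rule}
\lambda\in\Lambda(\hat y),\qquad\lambda\ne0,\qquad\lambda\cdot x\le0\quad\text{for all }x\in K .
\end{equation}
\item[(c)] More precisely, suppose that \eqref{eq:rule} has no solution for a descent cone $K$. Then $K$ is a linear subspace, say of dimension $q$, and $\dim\Lambda(\hat y)=q$. Moreover, there are a set $E$ of at most $6(m-q)$ points and a $q$-dimensional subspace of $\R^m$ none of whose vectors is active outside $E$.
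\item[(d)] If, in the situation of (c), $\T=[a,b]$ and $\hat y\in C^1$, then $\lambda\cdot F$ is constant near $\hat y$ for every $\lambda\in\Lambda(\hat y)$.
\end{enumerate}
\end{theorem}

\begin{remark}
By Lemma~\ref{lem:EL}, each multiplier yields equations \eqref{eq:EL1} and \eqref{eq:EL2}. Part (a) is elementary. For cones that are not subspaces, \eqref{eq:rule} follows from the classical separation argument \cite{Bol,Sus}, which we repeat below. The new case is that of a subspace, where the rule is false for general $C^1$ maps. An example is $F(x)=(x,x+x^3)$ at $0\in\R$, with $H(z)=z_1z_2$ and $K=\R(1,-1)$.
\end{remark}

\begin{proof}
Let $V=F'(\hat y)X$, so that $\Lambda(\hat y)=V^\perp$. By Lemma~\ref{lem:dense}, the subspace $F'(\hat y)X_\diamond$ is dense in $V$, and so equals $V$. Fix a linear map $R:V\to X_\diamond$ with $F'(\hat y)Rv=v$.

(a) The function $v\mapsto H(F(\hat y+Rv))$ has a local minimum at $0$. If $H$ is differentiable at $\hat z$, the chain rule gives $H'(\hat z)\perp V$. If $\Lambda(\hat y)=\{0\}$, then $v\mapsto F(\hat y+Rv)$ is a local diffeomorphism of $\R^m$, and $\hat z$ is a local minimizer of $H$.

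(c) The convex cone $V+K$ has polar $\{0\}$, so $V+K=\R^m$. Choose a subspace $W\subset\operatorname{span}K$ with $\R^m=V\oplus W$, and put
\[
Q_\theta=\{v+w:v\in V,\ w\in W,\ |v|\le\theta,\ |w|\le\theta\}.
\]
By Brouwer's theorem, a continuous map $\Phi:Q_\theta\to\R^m$ has a zero whenever $\mathrm{id}-\Phi$ maps $Q_\theta$ into itself.

The subspace $V$ meets the relative interior $\operatorname{ri}K$. Indeed, if $x_1\in\operatorname{ri}K$ and $-x_1=v+x_2$ with $v\in V$ and $x_2\in K$, then $x_1+x_2\in V\cap\operatorname{ri}K$. Suppose that this intersection contains a vector $x_0\ne0$. Take $0<\theta<|x_0|$ such that $x_0-w\in K$ for all $w\in W$ with $|w|\le\theta$. As $\varepsilon\downarrow0$, the maps
\[
v+w\longmapsto\varepsilon^{-1}\Bigl(F\bigl(\hat y+\varepsilon R(x_0+v)\bigr)-\psi\bigl(\varepsilon(x_0-w)\bigr)\Bigr)
\]
converge to the identity uniformly on $Q_\theta$. They therefore have zeros for all small $\varepsilon$. Since $x_0-w\ne0$, this contradicts the minimality of $\hat y$.

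Hence $V\cap\operatorname{ri}K=\{0\}$. In particular $0\in\operatorname{ri}K$, so $K$ is a subspace. It follows that $W=K$, $\dim V=m-q$ and $\dim\Lambda(\hat y)=q$.

Let $P$ be the projection onto $V$ along $K$, and put $A(y)=P(F(y)-\hat z)$. Then $A'(\hat y)R$ is the identity of $V$. We claim that $F=\hat z$ on $A^{-1}(0)$ near $\hat y$. For $\eta\in X$ define
\[
\Phi_\eta(v+w)=F(\hat y+\eta+Rv)-\psi(-w),
\]
and note that $\Phi_0(x)=x+o(|x|)$. Choose first $\theta$ and then $\delta$ so small that the following hold whenever $\|\eta\|\le2\delta$:
\begin{itemize}
\item $\mathrm{id}-\Phi_\eta$ maps $Q_\theta$ into itself;
\item for $|v|\le\theta$, the norm of $\eta+Rv$ is as small as Definition~\ref{def:min} requires;
\item on the ball $|v|\le\theta$, the derivative of $v\mapsto A(\hat y+\eta+Rv)$ is within $1/2$ of the identity, so that this map is injective.
\end{itemize}
If $\eta\in X_\diamond$ and $\|\eta\|\le2\delta$, then $\Phi_\eta$ has a zero, and minimality forces $w=0$ at that zero. Thus
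\begin{equation}\label{eq:return}
F(\hat y+\eta+Rv)=\hat z\qquad\text{for some }v\in V\text{ with }|v|\le\theta .
\end{equation}
By Lemma~\ref{lem:dense} and compactness of the ball $|v|\le\theta$, statement \eqref{eq:return} extends to all $\eta\in X$ with $\|\eta\|\le\delta$. If in addition $A(\hat y+\eta)=0$, then injectivity gives $v=0$. This proves the claim. Proposition~\ref{prop:rigid}, with $k=m-q$, now supplies the set $E$ and a subspace $\Lambda_0$ as required.

(b) This follows from (c), since $q\ge1$.

(d) Here the functions $p_\lambda$ in \eqref{eq:first} are continuous. For $t\in\T^\circ\setminus E$ choose $\varepsilon_t>0$ such that
\begin{equation}\label{eq:null}
\lambda\cdot F'(y)\zeta=0\qquad\text{for }\lambda\in\Lambda_0,\quad\|y-\hat y\|<\varepsilon_t,\quad\zeta\in X(t,\varepsilon_t).
\end{equation}
Let $S$ be the union of these spaces $X(t,\varepsilon_t)$. If a vector $\lambda$ is orthogonal to $F'(\hat y)S$, then $p_\lambda$ is locally constant on $(a,b)\setminus E$ by the Dubois-Reymond lemma. By continuity $p_\lambda$ is constant, so $\lambda\in V^\perp$. Consequently $F'(\hat y)S$ spans $V$ and $\Lambda_0\subset\Lambda(\hat y)$. The last two spaces have the same dimension and hence coincide.

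Choose $\eta_1,\dots,\eta_k\in S$ whose images form a basis of $V$. By Lemma~\ref{lem:ift}, any $y$ near $\hat y$ can be moved along these variations to a nearby point $y^*\in A^{-1}(0)$. For $\lambda\in\Lambda_0$, \eqref{eq:null} gives $\lambda\cdot F(y)=\lambda\cdot F(y^*)=\lambda\cdot\hat z$.
\end{proof}

\begin{corollary}[The number of Euler--Lagrange equations]\label{cor:index}
Let $\hat y$ be a weak local minimizer of \eqref{eq:P}, and let $F_1,\dots,F_m$ be independent at $\hat y$. Suppose that $H$ is $C^2$ near $\hat z=F(\hat y)$, that $H'(\hat z)=0$, and that $H''(\hat z)$ has $q\ge1$ negative eigenvalues. Then
\[
\dim\Lambda(\hat y)\ge q+1 .
\]
More generally, this holds if $H(\hat z+x)=H(\hat z)+h(x)+o(|x|^d)$, where $h$ is continuous, positively homogeneous of degree $d>0$, and negative on $K\setminus\{0\}$ for some subspace $K$ of dimension $q\ge1$.
\end{corollary}

\begin{proof}
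Every $q$-dimensional subspace $K_1$ close to $K$ is a descent cone, with $\psi(x)=\hat z+x$. By Theorem~\ref{thm:main}(b), $\Lambda(\hat y)\cap K_1^\perp\ne\{0\}$. If $\dim\Lambda(\hat y)\le q$, this fails for $K_1$ in general position, because $\dim K_1^\perp=m-q$.
\end{proof}

\begin{corollary}[The product]\label{cor:product}
Every weak local extremizer $\hat y$ of $\J=\J_\Delta\J_\nabla$ has a nonzero multiplier, and the vector \eqref{eq:old} is always a multiplier. Suppose that $\J_\Delta(\hat y)=\J_\nabla(\hat y)=0$ and that every $\lambda\ne0$ is active at seven or more points. Then both equations
\begin{gather*}
\partial_3L_\Delta[\hat y](t)-\int_a^t\partial_2L_\Delta[\hat y](\tau)\,\Delta\tau=\mathrm{const},\\
\partial_3L_\nabla\{\hat y\}(t)-\int_a^t\partial_2L_\nabla\{\hat y\}(\tau)\,\nabla\tau=\mathrm{const}
\end{gather*}
hold in the sense of Lemma~\ref{lem:EL}.
\end{corollary}

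\begin{proof}
The functions $\pm z_1z_2$ have no local minimizer, and the origin is a critical point of index $1$. Apply Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:index}.
\end{proof}

\begin{remark}
The second-order test says that $H''(\hat z)$ is nonnegative on $F'(\hat y)X$, which gives only $\dim\Lambda(\hat y)\ge q$. If $\T=[a,b]$ and $\hat y\in C^1$, then Theorem~\ref{thm:main}(d) lets us simplify the independence hypothesis in part (b) and in both corollaries. It suffices that no nonzero combination of the integrals be constant near $\hat y$.
\end{remark}

For analytic data we can decide exactly which common zeros of the two factors are minimizers.

\begin{theorem}[Minimizers at which both factors vanish]\label{thm:analytic}
Let $L_\Delta$ and $L_\nabla$ be real analytic on $\R\times\R^n\times\R^n$. Assume that there is no set $E\subset\T^\circ$ of at most four points such that $\J_\Delta(y)$ and $\J_\nabla(y)$, for $y\in\Y$, both depend only on $y|_E$. Let $\hat y\in\Y$ satisfy $\J_\Delta(\hat y)=\J_\nabla(\hat y)=0$. Then $\hat y$ is a weak local minimizer of $\J_\Delta\J_\nabla$ if and only if at least one of the following holds:
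\begin{enumerate}
\item[(i)] $\hat y$ is a weak local minimizer of both $\J_\Delta$ and $\J_\nabla$;
\item[(ii)] $\hat y$ is a weak local maximizer of both $\J_\Delta$ and $\J_\nabla$;
\item[(iii)] $c_1\J_\Delta=c_2\J_\nabla$ on all of $\Y$, for constants $c_1,c_2\ge0$ that are not both zero.
\end{enumerate}
\end{theorem}

\begin{remark}
Step 3 below adapts the classical argument for Pexider's equation and for the uniqueness of additive representations \cite{Acz,Deb}. Proposition~\ref{prop:rigid} is related in spirit to rank bounds for webs \cite{CG}. For locality as an additivity property of functionals, see \cite{BDLR}.
\end{remark}

\begin{proof}
Each of the three conditions is clearly sufficient. Conversely, let $\hat y$ be a minimizer and write $F=(F_1,F_2)=(\J_\Delta,\J_\nabla)$. By Lemma~\ref{lem:dense}, $F_1F_2\ge0$ on an open ball $U\subset\Y$ centered at $\hat y$.

The Lagrangians extend holomorphically to a neighborhood of any compact real set. By \eqref{eq:rep}, the continuous functionals $\lambda\cdot F(y)$ and $\lambda\cdot F'(y)\zeta$ are therefore analytic along every line in $\Y$. Each of them either vanishes identically or is nonzero on a dense open set.

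If a factor vanishes identically, then (iii) holds, so assume that neither does. If neither factor takes both signs near $\hat y$, their signs must agree, and (i) or (ii) holds. We may thus suppose that one factor, say $F_1$, takes both signs in every neighborhood of $\hat y$. The argument for $F_2$ is the same. It is enough to prove that the factors are proportional, since $F_1F_2\ge0$ then makes the ratio positive.

\emph{Step 1: three variations that do not interact.} Let $E$ be the set of $t\in\T^\circ$ such that, for every small $\varepsilon$, there is $\zeta\in X(t,\varepsilon)$ with $F'(\cdot)\zeta\not\equiv0$ on $\Y$. Suppose that $E$ has at most four points, and let $\eta\in X$ vanish on $E$. On $\T$ put
\[
\eta_j=\min\{1,\max\{jd-1,0\}\}\,\eta,\qquad d(t)=\operatorname{dist}(t,E\cup\{a,b\}).
\]
Each $\eta_j$ vanishes near $E\cup\{a,b\}$ in $\T$, so a partition of unity gives $F'(y)\eta_j=0$ for all $y$. Since $|\eta|\le\|\eta\|d$, we have $\|\eta_j\|\le3\|\eta\|$. Also $\eta_j'\to\eta'$ almost everywhere. Hence $F'(y)\eta=0$ for all $y$, and $F(y)$ depends only on $y|_E$, contrary to the hypothesis.

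So $E$ contains five points. Call the first, third and fifth of them $t_1,t_2,t_3$. By Lemma~\ref{lem:local}(ii), we can fix $\varepsilon$ such that the sets $N_j=N(t_j,\varepsilon)$ satisfy $N_1\cap N_3=\emptyset$, and the elements of $X(t_i,\varepsilon)$ vanish on $N_j$ for $i\ne j$. Choose $\zeta_j\in X(t_j,\varepsilon)$ such that $D_j(y)=F'(y)\zeta_j\in\R^2$ is not identically zero. Then $D_j(y)$ depends only on $y|_{N_j}$. In particular, it is unchanged when $y$ moves along $\zeta_i$ with $i\ne j$.

\emph{Step 2: a regular common zero.} Arbitrarily close to $\hat y$ there are $y^+$ and $y^-$ with
\[
F_1(y^+)>0,\quad D_3(y^+)\ne0,\qquad F_1(y^-)<0,\quad D_1(y^-)\ne0 .
\]
Taking them close enough, we obtain by gluing a function $y^0\in U$ equal to $y^+$ on $N_3$ and to $y^-$ on $N_1$. Then $D_3\ne0$ on the segment from $y^+$ to $y^0$, and $D_1\ne0$ on the segment from $y^0$ to $y^-$. By analyticity, $F_1$ has finitely many zeros on this broken line, so it changes sign at one of them, say $\bar y$. Since $F_1F_2\ge0$, we also have $F_2(\bar y)=0$. After interchanging the indices $1$ and $3$ of the variations if necessary, $D_1(\bar y)\ne0$.

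Let $A$ be a component of $F$ with $A'(\bar y)\zeta_1\ne0$, and let $B$ be the other component. Near $\bar y$, the functional $A$ changes sign at every point of $Z=A^{-1}(0)$. Hence $B=0$ on $Z$ near $\bar y$, and by Lemma~\ref{lem:ift} the derivative $B'(y)$ is a multiple of $A'(y)$ at these points. Take a function close to $\bar y$ at which $D_2$ and $D_3$ are nonzero, and move it along $\zeta_1$ to a point $y^*\in Z$. All three vectors $D_j(y^*)$ are nonzero, so $A'(y^*)\zeta_j\ne0$ for $j=1,2,3$.

\emph{Step 3: the ratio is constant.} For $y$ near $y^*$ put
\[
r_j(y)=\frac{B'(y)\zeta_j}{A'(y)\zeta_j},\qquad j=1,3 .
\]
On $Z$ we have $r_1=r_3$. Every $y$ near $y^*$ can be moved into $Z$ along $\zeta_2$, and this changes neither ratio. Hence $r_1=r_3$ in a whole neighborhood of $y^*$.

Given $y$ sufficiently close to $y^*$, gluing gives $\tilde y$ in that neighborhood with $\tilde y=y$ on $N_1$ and $\tilde y=y^*$ on $N_3$. Then
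\[
r_1(y)=r_1(\tilde y)=r_3(\tilde y)=r_3(y^*)=:c .
\]
Thus, near $y^*$, the functional $B-cA$ is constant along $\zeta_1$ and vanishes on $Z$. By Lemma~\ref{lem:ift} it vanishes near $y^*$, and by analyticity it vanishes on $\Y$.
\end{proof}

\begin{remark}
For $\T=[a,b]$ the four-point hypothesis can be omitted. Indeed, suppose that $F$ depends on finitely many values of $y$. At any $y\in\Y\cap C^1$, the functions $p_\lambda$ are continuous and locally constant off a finite set, so $F'(y)=0$. By Lemma~\ref{lem:dense}, $F$ is then constant on $\Y$, and (iii) holds.
\end{remark}

In the examples $n=1$, and $\omega$ denotes a $C^\infty$ function that vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$. Except in the first example, the boundary values are zero and $\hat y=0$. On a finite set of consecutive integers, any sum $\sum_t\varphi_t(y(t),y(t+1))$ can be written both as a delta integral and as a nabla integral. The Lagrangians can be taken smooth, or polynomial, if the $\varphi_t$ are.

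\begin{example}[The points omitted in Lemma~\ref{lem:EL}]\label{ex:false}
Let $\T$ be arbitrary, with boundary conditions $y(a)=a$ and $y(b)=b$, and let $\hat y(t)=t$. Put $\ell=b-a$, $M=\ell+\ell^3$, and
\[
L_\Delta(t,y,v)=M(v-1)^2+yv+c_1,\qquad L_\nabla(t,y,v)=M(v-1)^2+yv+c_2,
\]
where the constants are chosen so that $\J_\Delta(\hat y)=\J_\nabla(\hat y)=1$. With $\mu(t)=\sigma(t)-t$, let
\[
D=\int_a^b(y^\Delta-1)^2\,\Delta t,\qquad
S=\frac12\int_a^b\mu\left((y^\Delta)^2-1\right)\Delta t .
\]
The product rules for $(y^2)^\Delta$ and $(y^2)^\nabla$, together with \eqref{eq:rep}, give $\J_\Delta=1+MD+S$ and $\J_\nabla=1+MD-S$. Since $|S|\le\ell^{3/2}D^{1/2}+\ell D/2$,
\[
\J=(1+MD)^2-S^2\ge1+2\ell D .
\]
So $\hat y\in C^1_\diamond$ is the unique global minimizer. For the multiplier $\lambda=(1,1)$ given by \eqref{eq:old}, we find $f_\lambda(t)=a+\sigma(t)-t$ and $g_\lambda(t)=a+\rho(t)-t$. The left-hand sides of \eqref{eq:EL1} and \eqref{eq:EL2} are therefore
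\[
2a+\sigma(\rho(t))-t\qquad\text{and}\qquad2a+\rho(\sigma(t))-t .
\]
The equations fail at precisely the points omitted in Lemma~\ref{lem:EL}. In \cite{MT:10} they are asserted on all of $\T_\kappa$ and $\T^\kappa$, respectively. That assertion holds for all data if and only if no point of $\T^\circ$ is dense on one side and scattered on the other. In \cite{DT:13} the integrands and their derivatives are assumed continuous along admissible functions, which rules out this failure.
\end{example}

\begin{example}[A candidate that no Taylor expansion excludes]\label{ex:flat}
Let $\T=[0,1]$, or let $\T=\{0,\dots,N\}$ with $N\ge8$, and put
\[
\J_\Delta(y)=\int_a^by^\sigma\,\Delta t,\qquad
\J_\nabla(y)=\int_a^b\left(y^\rho+\omega(y^\rho)\right)\nabla t .
\]
At $\hat y=0$, the derivatives of all orders of both factors are the same as they would be without $\omega$. Without $\omega$, the product would be a square and $\hat y$ would be a minimizer. However, every $\lambda\ne0$ is active at every point of $\T^\circ$, and $\hat y$ solves neither of the equations in Corollary~\ref{cor:product}. Hence $\hat y$ is not an extremizer.
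\end{example}

\begin{example}[The bound $6(m-q)$ is sharp]\label{ex:six}
Let $1\le q<m$, $k=m-q$ and $\T=\{0,\dots,6k+1\}$. For $j=1,\dots,2k$ put $x_j=y(3j-1)$ and
\[
u_j=x_j+\omega(x_j)\,y(3j-2)+\omega(-x_j)\,y(3j).
\]
For any function $\varphi$,
\[
\varphi(u_j)=\varphi\bigl(x_j+\omega(x_j)y(3j-2)\bigr)+\varphi\bigl(x_j+\omega(-x_j)y(3j)\bigr)-\varphi(x_j).
\]
Each term involves at most two consecutive values of $y$. Therefore
\[
F_i(y)=\sum_{j=1}^k\left((j+u_j)^i-(j+u_{k+j})^i\right),\qquad i=1,\dots,m,
\]
are integrals with $C^\infty$ Lagrangians. The first $k$ power sums define a local diffeomorphism of $\R^k$ at $(1,\dots,k)$. Hence $F_1'(0),\dots,F_k'(0)$ are linearly independent, and for some $M>0$ we have $\sum_{i>k}F_i^2\le M\sum_{i\le k}F_i^2$ near $0$. Thus $\hat y=0$ is a minimizer for
\[
H(z)=M\sum_{i\le k}z_i^2-\sum_{i>k}z_i^2,
\]
while \eqref{eq:rule} has no solution for $K=\{z:z_1=\dots=z_k=0\}$.

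For $\lambda\ne0$, the derivative of the polynomial $\sum_i\lambda_ix^i$ has only isolated zeros. Taking $x_j$ small and of either sign, we see that $\lambda$ is active at all $6k$ points of $\T^\circ$. So the bound in Theorem~\ref{thm:main}(c) cannot be lowered. The case $q=1$ shows the same for the threshold in Definition~\ref{def:active}. For $m=2$ we have $F_1F_2=(u_1-u_2)^2(2+u_1+u_2)\ge0$ near $0$, and neither factor is stationary. Hence seven cannot be replaced by six in Corollary~\ref{cor:product}.
\end{example}

\begin{example}[The number $q+1$ is sharp]
Let $\T=[0,1]$, $1\le q<m$ and $k=m-q$. Take $H$ as in Example~\ref{ex:six}, with $M=1$, and
\begin{gather*}
F_i=\int_0^1t^iy\,dt\quad(1\le i<k),\qquad F_k=q\int_0^1y^2\,dt,\\
F_{k+j}=\int_0^1t^jy^2\,dt\quad(1\le j\le q).
\end{gather*}
Every $\lambda\ne0$ is active at every point of $\T^\circ$, and $H(F(y))\ge0$ for all $y$. The space $\Lambda(0)=\{\lambda:\lambda_1=\dots=\lambda_{k-1}=0\}$ has dimension $q+1$.
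\end{example}

\begin{example}[Both hypotheses of Theorem~\ref{thm:analytic} are needed]
On $\T=\{0,\dots,5\}$ put $u=y(1)+y(2)$ and $w=y(3)+y(4)$, and let $\J_\Delta=u+w$ and $\J_\nabla=u^3+w^3$. The Lagrangians are polynomial and $\J\ge0$, but none of (i)--(iii) holds. So four cannot be replaced by three.

On $\T=\{0,\dots,N+1\}$ with $N\ge5$, put $Q=\sum_{t=1}^{N-1}(y(t+1)-y(t))^2$ and
\[
\J_\Delta=Q-y(1)^4,\qquad\J_\nabla=\J_\Delta+\sum_{t=1}^{N-1}\omega\bigl(-y(t)y(t+1)\bigr).
\]
If the last sum is nonzero, then $y$ changes sign on $\T^\circ$. In that case $Q>0$ and $y(1)^2\le NQ$, so both factors are positive when $y$ is small. Otherwise the factors are equal. Hence $0$ is a weak local minimizer of $\J$. Yet the factors depend on all $N$ interior values, take both signs near $0$, and are not proportional. So analyticity cannot be weakened to $C^\infty$ smoothness.
\end{example}

\section{Conclusion}

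At a critical point of $H$ of index $q\ge1$, the equations of \cite{DT:13,MT:10} are empty. For integrals that are independent in the sense of Definition~\ref{def:active}, a minimizer there satisfies the Euler--Lagrange equations with $q+1$ independent multipliers. The reason is the locality of the first variation, which prevents $m$ independent integrals from being constant on a regular level set of codimension less than $m$. For products with analytic Lagrangians, the same property gives a complete description of the minimizers at which both factors vanish, apart from problems that involve at most four values of the unknown function. Where the gradient of $H$ is nonzero, we recover the known equations, with the restriction on $t$ given in Lemma~\ref{lem:EL}.

\end{document}
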